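# Pairwise Marginals Identify Almost Every k-Tree Markov Network with Many Internal Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree-structured Markov network can be recovered from the marginal distributions of its pairs of variables. Methods for networks with cliques of $k+1$ variables examine at least $k+1$ variables at a time. Pseudo-independent models, whose variables are pairwise independent but collectively dependent, suggest that this is unavoidable. We show that for a broad class of large networks the pairs almost always suffice.

Let every variable have $r$ values, and let $G$ be a $k$-tree (a maximal graph of treewidth $k\ge2$) in which at least $40k^3r^{3k}$ nodes are internal, that is, lie in more than one clique. We prove that almost every Markov network on $G$ is the only distribution of treewidth at most $k$ with its pairwise marginals. Its structure and parameters can be computed from the exact pairwise marginals of its $n$ variables in $O(n^3)$ operations on real numbers, with a constant depending on $k$ and $r$. They can also be estimated consistently from cases that record only two variables each. We do not bound the sample size.

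The required number of internal nodes must be exponential in $k$, and for $k\ge3$ a large total number of nodes is not enough. With triples in place of pairs, the uniqueness result holds on every $k$-tree with at least $18k^3r^k$ nodes.

**Keywords:** Decomposable Markov networks, pseudo-independence, identifiability, treewidth, structure learning.

## 1 Introduction

A decomposable Markov network (DMN) consists of a chordal graph and a distribution assembled from marginals on the cliques of that graph. A basic question in learning one is how many variables must be examined together.

For trees the answer is two, as Chow and Liu [5] showed. For cliques of $k+1$ variables, Srebro [17] scores structures by marginals on up to $k+1$ variables. Narasimhan and Bilmes [13] and Chechetka and Guestrin [4] test independence given candidate separators of $k$ variables. For general Markov networks, Klivans and Meka [10] and Hamilton et al. [6] use statistics whose order is at least that of the interactions.

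Xiang, Wong and Cercone [19] isolated the reason. In a *pseudo-independent* model, such as a noisy parity, a set of variables is dependent although its proper subsets show no dependence. They proved that a minimum entropy search adding one link at a time cannot learn such a model. Their remedy was a multi-link lookahead, which inspects every candidate clique as a whole.

Their argument concerns the marginals inside the pseudo-independent set. They also observed that such a set may be *embedded* in a larger domain. This raises a further question. Does a collective dependence leave a trace in the pairwise marginals of the surrounding variables, and can it be reconstructed from that trace? A DMN with bounded cliques has $O(n)$ parameters and about $n^2/2$ pairs, so counting does not forbid it.

In this paper we answer the question for $k$-trees, the maximal structures with cliques of $k+1$ variables. Suppose that all variables have $r$ values and that at least $40k^3r^{3k}$ nodes lie in more than one clique. Then *almost every model on the $k$-tree is the only distribution of treewidth at most $k$ with its pairwise marginals* (Theorem 8). The competing distribution may have a different graph and arbitrary parameters. In this sense the sufficiency of pairs extends from trees to every treewidth. For example, the theorem covers almost every sufficiently long inhomogeneous Markov chain of order $k$.

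The closest earlier results that we know concern hidden variables. Chang [3] showed that triples of leaves identify a Markov model on an evolutionary tree, while pairs in general do not. Allman et al. [1] and Kargas et al. [9] obtain identifiability from three-way tables. Ibrahim and Fu [8] recover a latent class model from pairs under additional conditions on its nonnegative factors. For Gaussian models, where pairs are sufficient from the outset, Sullivant et al. [18] relate ranks of covariance submatrices to separation, and Lugosi et al. [12] learn structures from these ranks. We know of no earlier result that recovers unrestricted clique tables of size $k+1\ge3$ from pairs.

We borrow three ideas. Ranks reveal separators, as in [18]. Two minimal factorizations of a matrix differ by a change of basis, as in realization theory [7]. Finitely many unknowns can absorb only finitely many generic constraints, as in Sontag's bound on identification experiments [16]. The main new step shows that the poles of a single pairwise marginal rule out every nontrivial change of basis.

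Section 2 gives the terminology. Section 3 studies one pair of variables, and Section 4 proves the main theorem. Section 5 shows where pairs fail. Section 6 presents the learning procedures, and Section 7 discusses what remains open.

## 2 Background and Terminology

Throughout, $k\ge2$, and $N$ is a set of $n$ variables, each with values $1,\dots,r$, where $r\ge2$. We put
$$D=r^k,\qquad \lambda=6k^2D .$$

### 2.1 Graph terminology

A *$k$-tree* is grown from $k$ pairwise linked nodes by repeatedly attaching a new node to $k$ pairwise linked nodes. A set of $k$ pairwise linked nodes is a *face*, and a set of $k+1$ is a *clique*. A node is *internal* if it lies in more than one clique. We use the standard structure of $k$-trees [15]. A $k$-tree can be grown from any of its faces, and a set of at most $k$ nodes that disconnects it is a face.

Let $T$ be a face of a $k$-tree $G$. A component $K$ of $G-T$ is a *branch* at $T$. It has exactly one node $v$ linked to all of $T$, its *top*. For $s\in T$, write $T_s=(T\setminus\{s\})\cup\{v\}$. The rest of $K$ splits into $k$ possibly empty *parts* $K_s$, where $K_s$ is a union of branches at $T_s$. The tops of these branches are the *children* of $v$.

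A *side* at $T$ is a nonempty union of branches at $T$. Its neighbors outside itself are exactly the nodes of $T$. A *separation* $(A,T,B)$ is a partition of $N$ into a face $T$ and two sides at $T$.

Suppose that $G$ is grown from a face $S$, the *root*. Each $u\notin S$ is attached to a face $\mathrm{pa}(u)$. It is the top of a branch at $\mathrm{pa}(u)$, which consists of $u$ and its descendants. These are exactly the branches that miss $S$, and in them each node is a child of at most one node. Every face $T\ne S$ is reached from $S$ by a sequence of moves $T'\to T'_s$. The tops used are the *chain nodes* of $T$. Each is a child of the preceding one, and the last lies in $T$.

**Lemma 1** *Let $Y,Z\subseteq N$ and $m\ge1$.*

*(a) A side with at least $m$ nodes of $Y$ contains a side that has between $m$ and $km$ nodes of $Y$ and all of whose branches meet $Y$.*

*(b) If $|Y|,|Z|\ge3km$, some separation $(A,T,B)$ has $|A\cap Y|\ge m$ and $|B\cap Z|\ge m$.*

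Proof:

A side is the union of two smaller sides, or of a top and at most $k$ smaller sides. Hence, if every smaller side inside it has fewer than $m$ nodes of a given set, it has at most $km$. For (a), take a minimal side with at least $m$ nodes of $Y$ inside the given one.

For (b), take a minimal side with at least $m$ nodes of $Y$ or at least $m$ nodes of $Z$. One exists because the complement of a face is a side. It has at most $km$ nodes of each set, so at least $2km-k\ge m$ nodes of each set lie outside it and its face. □

### 2.2 Models and pairwise marginals

A *model on $G$* is a distribution $P$ over $N$ for which $G$ is an I-map: separation in $G$ implies conditional independence. Zero probabilities are allowed. Since $G$ is chordal, this is equivalent, for any root $S$, to a factorization [11]
$$P(x)=P(x_S)\prod_{u\notin S}P(x_u\mid x_{\mathrm{pa}(u)}).$$
A distribution has *treewidth at most $k$* if it is a model on some $k$-tree.

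After the last entry of each distribution is omitted, these tables have
$$d=D-1+(n-k)(r-1)D$$
*free entries*. We call $P$ *generic* if they are algebraically independent over $\mathbb Q$. Almost every model, with respect to Lebesgue measure on the free entries, is generic. Generic models are positive.

The free entries of a positive model generate the same field $\mathbb Q(P)$ as the numbers $P(x)$. Genericity says that this field has transcendence degree $d$, so it does not depend on the root. If $G$ can be grown from a $k$-tree $H$, the marginal of $P$ on $H$ is a model on $H$, and it is generic if $P$ is.

Let $\mathcal F(Y)$ be the space of real functions of $x_Y$. Let $\mathcal L(Y)$ be the subspace spanned by functions of a single variable. Knowing the pairwise marginals amounts to knowing the bilinear form $E[fg]$ on $\mathcal L(N)$. We write $\rho(Y,Z)$ for its rank on $\mathcal L(Y)\times\mathcal L(Z)$.

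When a face $T$ is understood, $p$ is the marginal of $P$ on $T$, $p(f)$ is the mean of $f$ under $p$, and $\bar f=E[f\mid x_T]$. If $(A,T,B)$ is a separation, then
$$E[fg]=p(\bar f\,\bar g)\qquad\text{for } f\in\mathcal F(A\cup T),\ g\in\mathcal F(B\cup T).\tag{1}$$
In particular, $\rho(A\cup T,B\cup T)\le D$.

## 3 The Information in a Pair of Variables

We first show that the whole network can be parameterized from any one face $T$. For $u\notin T$, let
$$a_u=(a_u^1,\dots,a_u^r),\qquad a_u^i=P(x_u=i\mid x_T)\in\mathcal F(T).$$
Thus $a_u$ lies in the affine space $\mathcal A$ of $r$-tuples of functions with sum $1$. Its free entries are the values of $a_u^1,\dots,a_u^{r-1}$.

For $s\in T$, an *$s$-block* is a set of $r$ configurations of $T$ that differ only at $s$. For $a\in\mathcal A$ and a block $y$, let $A_y$ be the $r\times r$ matrix with entries $a^i(x)$, with rows indexed by $x\in y$. Let $\delta_y(a)=\det A_y$.

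**Lemma 2** *Let $P$ be a generic model on $G$ and $T$ a face.*

*(a) For every face $T'$, the map $f\mapsto\bar f$ from $\mathcal F(T')$ to $\mathcal F(T)$ is invertible.*

*(b) The free entries of $p$ and of all $a_u$ are algebraically independent and generate $\mathbb Q(P)$.*

*(c) If $Y$ has at least $D$ nodes outside $T$, then $f\mapsto\bar f$ maps $\mathcal L(Y)$ onto $\mathcal F(T)$.*

Proof:

Root $G$ at $T$. The map in (a) is a product with one factor for each chain node of $T'$. Each factor is block diagonal, and its blocks are $r\times r$ stochastic matrices taken from the table of that node. They are invertible by genericity.

The tuple $a_u$ is the image of the table of $u$ under this map for $T'=\mathrm{pa}(u)$. The map involves only earlier tables. By induction, all tables are rational functions of the $a_u$. So the $d$ numbers in (b) generate $\mathbb Q(P)$, and they must be algebraically independent.

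By (b), any $D$ of the functions $a_u^1$ are linearly independent. This gives (c). □

For nodes in different branches at $T$, equation (1) makes their marginal a polynomial in these coordinates. The next lemma shows that the marginal of a top and another node of its branch has poles. For $a\in\mathcal A$ and $b\in\mathcal F(T)$, define a vector $R_s(p;a,b)\in\mathbb R^r$ by
$$R_s(p;a,b)_i=\sum_{y}p(1_y\,a^i)\,(A_y^{-1}b_y)_i .\tag{2}$$
The sum is over $s$-blocks, $1_y$ is the indicator of $y$, and $b_y$ is the restriction of $b$ to $y$.

**Lemma 3** *Let $p$ be positive.*

*(a) Let $P$ be any model on $G$ with marginal $p$ on $T$. Let $v$ be the top of a branch $K$ at $T$, let $w\in K_s$, and let $g$ be a function of $x_w$. If $\delta_y(a_v)\ne0$ for every $s$-block $y$, then $E[1(x_v=i)\,g]=R_s(p;a_v,\bar g)_i$.*

*(b) The polynomials $\delta_y$ are irreducible, and those of different blocks are not proportional. The poles of $R_s(p;\cdot,\cdot)$ are exactly the hypersurfaces $\delta_y=0$, for $y$ an $s$-block.*

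Proof:

The face $T_s$ separates $w$ from $s$. Hence $E[g\mid x_T,x_v=i]$ has a common value $h_y(i)$ for all $x_T$ in an $s$-block $y$. Then $\bar g_y=A_yh_y$ and $E[1(x_v=i)g]=\sum_yp(1_ya_v^i)h_y(i)$. This proves (a).

Since the columns of $A_y$ sum to $1$, $\delta_y$ is the determinant of $(a^1,\dots,a^{r-1},1)$ restricted to $y$. Subtracting one row from the others turns it into an $(r-1)\times(r-1)$ determinant whose entries are independent linear forms. It is therefore irreducible. It involves exactly the configurations in $y$, so different blocks give nonproportional polynomials.

Only the $\delta_y$ occur in denominators of (2). Let $A_y$ tend to a positive stochastic matrix of rank $r-1$, while the matrices of the other $s$-blocks stay fixed and invertible. Choose $b$ so that $\nu=\mathrm{adj}(A_y)b_y$ is nonzero in the limit. Then
$$\delta_y(a)\,R_s(p;a,b)_i\longrightarrow p(1_ya^i)\,\nu_i,\tag{3}$$
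which is nonzero for some $i$. So $\delta_y=0$ is a pole. □

Thus, if $v$ is a top and $w$ is any other node outside $T$, their marginal is a rational function of $(a_v,a_w)$ whose denominator does not involve $a_w$. Its poles tell whether $w$ is in the branch of $v$, and in which part.

A linear change of basis on $\mathcal F(T)$ can preserve all expressions of the form (1). The next lemma says that it cannot preserve (2). We write $La=(La^1,\dots,La^r)$.

**Lemma 4** *Let $p,q$ be positive distributions on $T$. Let $L$ be an invertible linear map on $\mathcal F(T)$ that fixes every element of $\mathcal L(T)$. If, for some $s,s'\in T$,*
$$R_s(p;a,b)=R_{s'}(q;La,Lb)$$
*identically in $(a,b)$, then $L$ is the identity.*

Proof:

The two sides have the same poles. So there is a bijection $y\mapsto y'$ from $s$-blocks to $s'$-blocks such that $\delta_{y'}(La)$ is a nonzero constant multiple of $\delta_y(a)$. Fix $y$.

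A function $f$ is constant on $y$ if and only if adding $f$ to $a^1$ and subtracting it from $a^r$ never changes $\delta_y(a)$. Hence $L$ maps functions constant on $y$ to functions constant on $y'$. Fix a configuration in $y'$, and let $\varphi(f)$ be the value of $Lf$ there.

Put $h=A_y^{-1}b_y$. The function $e=\sum_jh_ja^j-b$ vanishes on $y$, so $Le$ equals $\varphi(e)$ on $y'$. Since $\sum_jLa^j=1$, we have
$$\sum_j\big(h_j-\varphi(e)\big)La^j=Lb\quad\text{on } y'.$$
The term for $y'$ in $R_{s'}(q;La,Lb)_i$ is therefore $q(1_{y'}La^i)\,(h_i-\varphi(e))$.

Multiply the assumed identity by $\delta_y(a)$ and take the limit used in (3). The terms for other blocks disappear on both sides, and we obtain
$$p(1_ya^i)\,\nu_i=q(1_{y'}La^i)\Big(\nu_i-\varphi\Big(\sum_j\nu_ja^j\Big)\Big).\tag{4}$$
By continuity, (4) holds for all values of $a$ outside $y$. Take $i$ with $\nu_i\ne0$, and let those values vary. The left side is a nonzero constant. The right side is a product of two affine functions, so both are constant.

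Now $A_y\nu=0$, and $\nu$ is not a constant vector because $A_y$ is stochastic. Hence $\sum_j\nu_ja^j$ ranges over all functions that vanish on $y$. The linear functional $\varphi$ is constant on this space, so it is zero there. We have shown that *if $f$ vanishes on $y$, then $Lf$ vanishes on $y'$*.

For $t\in T\setminus\{s\}$, apply this to the indicator that $x_t$ differs from its value on $y$. That function is fixed by $L$, so $y'\subseteq y$, and hence $y'=y$. Finally, any $f$ agrees on $y$ with some function $g$ of $x_s$ alone. On $y$ we then have $Lf=Lg=g=f$. As $y$ was arbitrary, $L$ is the identity. □

## 4 Identification from Pairwise Marginals

The argument has three stages. Theorem 5 shows that ranks reveal the separations with two large sides. Lemmas 6 and 7 show that, at such a separation, a competing model differs from the true one by a linear map, and that the models coincide if this map is the identity. Theorem 8 finds a separation at which Lemma 4 forces it to be the identity.

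### 4.1 Recognition of separations

**Theorem 5** *Let $P$ be a generic model on a $k$-tree $G$. Let $Y\cup Z=N$ and $|Y|,|Z|\ge\lambda$. If $\rho(Y,Z)\le D$, then $G$ has a separation $(A,T,B)$ with $Y\subseteq A\cup T$ and $Z\subseteq B\cup T$.*

Proof:

By Lemma 1(b), some separation $(A_0,T_0,B_0)$ has at least $(k+1)D$ nodes of $Y$ in $A_0$ and at least $(k+1)D$ nodes of $Z$ in $B_0$. By Lemma 1(a), there is a side $U_1\subseteq A_0$ with between $D$ and $kD$ nodes of $Y$, all of whose branches meet $Y$. Choose $U_2\subseteq B_0$ in the same way for $Z$. Let $T_1,T_2$ be their faces. Note that $T_1$ misses $U_2$.

*Step 1: $U_1$ misses $Z$, and $U_2$ misses $Y$.* There are $D$ nodes of $Y$ in $A_0\setminus U_1$ and $D$ nodes of $Z$ in $B_0$. By (1) and Lemma 2(c) at $T_0$, the form already has rank $D$ on these two sets. So their spaces $\mathcal L$ contain functions $f_1,\dots,f_D$ and $g_1,\dots,g_D$, respectively, for which $(E[f_ig_j])$ is the identity matrix. Since $\rho(Y,Z)\le D$,
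$$E[fg]=\sum_iE[fg_i]\,E[f_ig]\qquad\text{for } f\in\mathcal L(Y),\ g\in\mathcal L(Z).$$

Use coordinates at $T_1$. If $f$ and $g$ depend on nodes of $U_1$, the right side is a bilinear form $\beta(\bar f,\bar g)$. Its coefficients lie in the field generated by the marginal of $P$ on $N\setminus U_1$. By Lemma 2(b), applied to $G$ and to $G-U_1$, the free entries of the $a_u$ with $u\in U_1$ are algebraically independent over that field.

Suppose that a branch of $U_1$ meets $Z$. It also meets $Y$, and its top $v$ lies in $Y$ or $Z$. So it has a node $w$ such that $(v,w)$ or $(w,v)$ lies in $Y\times Z$. If $w\ne v$, then some $R_s$ is identically a polynomial, contrary to Lemma 3(b). If $w=v$, then $f=g=1(x_v=1)$ gives $p(a^1)=\beta(a^1,a^1)$ identically. This equates a nonzero linear form with a quadratic form, which is impossible. The claim for $U_2$ is symmetric.

*Step 2: enlarging the two spaces.* Against functions of nodes outside $U_1$, any $f\in\mathcal L(U_1)$ acts as $E[f\mid x_{T_1}]$. These conditional expectations fill $\mathcal F(T_1)$. By Step 1, we may therefore add $\mathcal F(T_1)$ to $\mathcal L(Y)$ without raising the rank. The enlarged space involves no node of $U_2$, so we may likewise add $\mathcal F(T_2)$ to $\mathcal L(Z)$. Thus
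$$E[fg]\ \text{has rank at most } D \text{ on }\big(\mathcal F(T_1)+\mathcal L(Y)\big)\times\big(\mathcal F(T_2)+\mathcal L(Z)\big).\tag{5}$$
This is the vanishing of polynomials with rational coefficients in the table entries. As $P$ is generic, (5) holds for *every* model on $G$.

*Step 3: copying models.* Root $G$ at $T_1$ and let $x_{T_1}$ be uniform. Let each other $x_u$ copy $x_s$ with probability $c_{us}$, for $s\in\mathrm{pa}(u)$, and otherwise be drawn uniformly. These are mixture transition models in the sense of Raftery [14]. Let $\chi$ be a function on $\{1,\dots,r\}$ with mean $0$ and variance $1$ under the uniform distribution, and put $\chi_u=\chi(x_u)$. By induction, $E[\chi_u\mid x_{T_1}]$ lies in the span of $\{\chi_s:s\in T_1\}$.

Suppose that all $c_{us}$ are positive. Each block of each table is $c_{us}$ times the identity plus a matrix with equal rows. Its eigenvalues are $1$ and $c_{us}$. So conditional expectation from $\mathcal F(T_2)$ to $\mathcal F(T_1)$ is invertible, and it maps the span of $\{\chi_s:s\in T_2\}$ onto that of $\{\chi_s:s\in T_1\}$.

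Hence each $w\in Z\cup T_2$ has a function $g_w$ in the span of $\{\chi_s:s\in T_2\}$ such that $\chi_w-g_w$ is orthogonal to $\mathcal F(T_1)$. The form has rank $D$ on $\mathcal F(T_1)\times\mathcal F(T_2)$, so by (5) this difference is also orthogonal to $\mathcal L(Y)$. It follows that
$$\big(E[\chi_u\chi_w]\big)_{u\in Y\cup T_1,\ w\in Z\cup T_2}\quad\text{has rank at most } k.\tag{6}$$
By continuity, (6) also holds when some $c_{us}$ are zero.

*Step 4: disjoint paths.* Suppose that $G$ has $k+1$ node-disjoint paths from $Y\cup T_1$ to $Z\cup T_2$, with single nodes allowed as paths. Shorten them so that they are chordless and each meets $Y\cup T_1$ only once. Put $c_{us}=1$ if $s\in\mathrm{pa}(u)$ is next to $u$ on one of the paths, and $c_{us}=0$ otherwise.

A node has at most one such $s$, since two would form a chord. Each path then carries a single uniform value, and different paths carry independent values. The matrix in (6) contains an identity matrix of order $k+1$, a contradiction.

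By Menger's theorem, a set $T$ of at most $k$ nodes meets all paths from $Y$ to $Z$. It disconnects $G$, so it is a face. Let $A$ be the union of the branches at $T$ that meet $Y$, and $B$ the union of the others. □

### 4.2 Comparison with a competing model

In this subsection and the next, $P$ is a generic model on $G$. The competitor $Q$ is an arbitrary model on a $k$-tree $G'$ over $N$ with the same pairwise marginals as $P$. At a face $T$, we write $q$ for the marginal of $Q$ and $\tilde f=E_Q[f\mid x_T]$.

**Lemma 6** *Let $(A,T,B)$ be a separation of $G'$ with $|A|,|B|\ge\lambda$. Then it is a separation of $G$, $q$ is positive, and there is an invertible linear map $L$ on $\mathcal F(T)$ with*
$$\tilde g=L\bar g\qquad\text{for all } g\in\mathcal L(B\cup T).$$
*This map fixes $\mathcal L(T)$ pointwise and satisfies $q(Lf)=p(f)$. If it is the identity, then $P$ and $Q$ agree on $T\cup\{u\}$ for every node $u$.*

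Proof:

Equation (1) for $Q$ gives $\rho(A\cup T,B\cup T)\le D$. The face supplied by Theorem 5 contains $T$, so it equals $T$, and the two separations coincide.

By Lemma 2(c), the rank is exactly $D$. Since the form also equals $q(\tilde f\tilde g)$, the distribution $q$ is positive, and $f\mapsto\tilde f$ maps both $\mathcal L(A\cup T)$ and $\mathcal L(B\cup T)$ onto $\mathcal F(T)$. On $\mathcal L(B\cup T)$, the maps $g\mapsto\bar g$ and $g\mapsto\tilde g$ therefore have the same kernel, namely the functions orthogonal to $\mathcal L(A\cup T)$. This gives $L$. It fixes $\mathcal L(T)$ by its definition, and $q(L\bar g)=E[g]=p(\bar g)$.

If $L$ is the identity, then $q=p$. For $f\in\mathcal L(A)$, we get $p(\bar f\bar g)=p(\tilde f\bar g)$ for all $\bar g\in\mathcal F(T)$, so $\tilde f=\bar f$ as well. □

Agreement around one face spreads to the whole network.

**Lemma 7** *If $T$ is a face of both graphs, and $P$ and $Q$ agree on $T\cup\{u\}$ for every node $u$, then $G'=G$ and $Q=P$.*

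Proof:

We use induction on $n$. The case $N=T$ is trivial. Otherwise the two models have the same $p$ and the same $a_u$. By Lemma 2(b), an equality between expressions (1) or (2) in these coordinates is an identity.

Let $v$ be the top of a branch $K$ of $G$ at $T$. Let $t$ be the top of the branch $K'$ of $G'$ at $T$ that contains $v$. If $t\ne v$, the marginal of $(t,v)$ has poles in $a_t$ when computed in $G'$, and none when computed in $G$. Hence $t=v$. Comparing poles in the marginal of $(v,w)$, for each other $w\notin T$, gives $K_s=K'_s$ for every $s$.

The models agree on $T\cup\{v\}$. For $w\in K_s$, the table $P(x_w\mid x_{T_s})$ is obtained from $a_w$ by inverting the $s$-blocks of $a_v$, and the same is true of $Q$. So the models agree on $T_s\cup\{w\}$. By induction, their graphs and marginals agree on $T_s\cup K_s$. This holds for all $K$ and $s$, so the models have the same cliques and clique marginals. □

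### 4.3 Uniqueness of the model

Lemma 4 does not apply directly to the map in Lemma 6. The competitor may choose that map to suit the parameters of $P$, so an equality at those parameters need not be an identity. But the map has only $D^2$ entries, and its choice at one face determines it at the large faces beyond. It can therefore be adapted to only boundedly many nodes.

**Theorem 8** *Let $G$ be a $k$-tree with at least $40k^3r^{3k}$ internal nodes, and let $P$ be a generic model on $G$. If a model $Q$ on a $k$-tree $G'$ has the same pairwise marginals as $P$, then $G'=G$ and $Q=P$.*

Proof:

By Lemma 1(b), $G'$ has a separation $(A,S,B)$ with $|A|,|B|\ge\lambda$. It is also a separation of $G$. We may assume that $B$ contains more than $18k^3D^3$ internal nodes of $G$. Root both graphs at $S$.

For a face $T$ of $G'$, let $U_T$ consist of the nodes of $B$ attached to $T$ in $G'$, together with their descendants in $G'$. Call $T$ *large* if $|U_T|\ge\lambda$. The root is large, since $U_S=B$.

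If $T$ is large, the side opposite to $U_T$ contains $A$. By Lemma 6, $U_T$ is also a side at $T$ in $G$, and it comes with a map $L_T$. It misses $S$, so it is closed under descendants in both graphs. The sets $U_T$ containing a given $u\in B$ are nested. Let $T(u)$ be the large face for which this set is smallest.

*Step 1: the data at a large face.* Use the coordinates $p,a_u$ at $S$, and let $\mathbb F_0$ be the field generated by the entries of $p$ and $L_S$. For a large face $T$, let $\mathbb F_T$ be obtained from $\mathbb F_0$ by adjoining $a_z$ for each chain node $z$ of $T$ in $G$ or in $G'$.

Let $M$ and $M'$ be the conditional expectations from $\mathcal F(T)$ to $\mathcal F(S)$ under $P$ and $Q$. Conditioning functions in $\mathcal L(U_T)$ first on $T$ and then on $S$, and using Lemma 2(c), gives
$$M'L_T=L_SM .$$
So $M'$ is invertible, and so is each of its factors along the chain in $G'$. The $Q$-tables of the chain nodes can therefore be computed successively from $Q(x_z\mid x_S)=L_Sa_z$, as in the proof of Lemma 2. The same holds for $P$. Hence $M$, $M'$, $L_T$, and the marginals of both models on $T$ have their entries in $\mathbb F_T$.

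*Step 2: few nodes are exceptional.* List the nodes $u\in B$ so that $|U_{T(u)}|$ never increases. We claim that a chain node $z$ of a large face $T$, in either graph, precedes every node of $U_T$. Indeed, $U_{T(z)}$ contains the last node of that chain, so it meets $T$. The nodes of $U_T$ are descendants in $G'$ of every node of $T\setminus S$. Thus $U_T\subsetneq U_{T(z)}$, and the claim follows.

Call $u$ *exceptional* if the free entries of $a_u$ are algebraically dependent over the field generated by $\mathbb F_0$ and the earlier $a_z$. The free entries of all the $a_u$ are algebraically independent over $\mathbb Q(p)$. Adjoining the $D^2$ entries of $L_S$ lowers their transcendence degree by at most $D^2$. Transcendence degree is additive along the list, so at most $D^2$ nodes are exceptional.

Mark every exceptional node, and every node that has an exceptional child in $G$. At most $2D^2$ nodes are marked.

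*Step 3: finding two nonexceptional nodes.* Say that $z\in B$ *spoils* $u\in B$ if $T(u)=T(z)$ and, at this face, the branch of $G$ containing $u$ meets the branch of $G'$ containing $z$. We claim that $z$ spoils at most $(k+1)\lambda$ nodes.

Put $T=T(z)$. Starting with the branch that contains $z$, collect branches of $G'$ at $T$ inside $U_T$ until their union has at least $\lambda$ nodes. By Lemma 6, this union is a side at $T$ in $G$. So it contains every node spoiled by $z$.

The branches collected before the last have fewer than $\lambda$ nodes in total. In the last branch, a node $u$ with $T(u)=T$ is the top or lies in a part with fewer than $\lambda$ nodes, because any larger part is $U_{T_s}$ for a large face $T_s$. There are at most $k\lambda$ such nodes. This proves the claim.

The marked nodes spoil at most $2D^2(k+1)\lambda\le18k^3D^3$ nodes. Choose an internal node $u\in B$ of $G$ that none of them spoils, and put $T=T(u)$. Let $K$ be the branch of $G$ at $T$ containing $u$, and let $v$ be its top. Let $t$ be the top of the branch of $G'$ at $T$ containing $v$.

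Each of $v$ and $t$ is linked to all of $T$ in one of the graphs. So neither lies in $U_{T'}\subsetneq U_T$ for a large face $T'$, and $T(v)=T(t)=T$. Both spoil $u$, so neither is marked. If $t\ne v$, put $w=t$. If $t=v$, let $w$ be a child of $v$ in $G$. One exists because $K$ contains an internal node. In either case, $v$ and $w$ are distinct nonexceptional nodes of $U_T$.

*Step 4: conclusion.* By Step 2, the free entries of $a_v$ and $a_w$ are jointly algebraically independent over $\mathbb F_T$. So are those of $M^{-1}a_v$ and $M^{-1}a_w$, the coordinates of $v$ and $w$ at $T$. From now on use coordinates at $T$. The coordinates of $v$ and $w$ under $Q$ are the images of those under $P$ by $L_T$. By Step 1, their block determinants are nonzero, and the equality of the two marginals on $(v,w)$ is an identity of rational functions.

If $w=t\ne v$, the expression for $Q$ has poles in $a_t$ and that for $P$ has none. So $t=v$, and the expression for $P$ is $R_s(p;a,b)$ for some $s$. This has poles, so the expression for $Q$ is not of the form (1). It must be $R_{s'}(q;L_Ta,L_Tb)$ for some $s'$. By Lemma 4, $L_T$ is the identity. Lemmas 6 and 7 finish the proof. □

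In particular, $P$ is the unique distribution of least treewidth with its pairwise marginals. So the marginals determine $k$ as well.

### 4.4 Embedded pseudo-independent models

Generic models come arbitrarily close to pseudo-independence, but exact pseudo-independence is not generic. When the graph is known, one generic region is enough, and the remaining cliques need only a nonsingularity condition.

**Corollary 9** *Let $G$ be grown from a $k$-tree $H$ that has at least $40k^3r^{3k}$ internal nodes. Let $P$ be a positive model on $G$ whose marginal on $H$ is generic. Suppose that, whenever a node is attached to a face $(\mathrm{pa}(v)\setminus\{s\})\cup\{v\}$ with $v$ outside $H$, the table of $v$ is invertible on every $s$-block. Then $P$ is the only model on $G$ with its pairwise marginals.*

Proof:

Call a face $T$ *visible* if $f\mapsto\bar f$ maps $\mathcal L(H)$ onto $\mathcal F(T)$. The faces of $H$ are visible by Lemma 2(c). If $v\notin H$ is attached to $T$, then $E[f\mid x_{T_s}]=E[\bar f\mid x_{T_s}]$ for $f\in\mathcal L(H)$. By Bayes' rule, the blocks of the map $\bar f\mapsto E[\bar f\mid x_{T_s}]$ are the transposed $s$-blocks of the table of $v$, with rows and columns rescaled by positive numbers. Hence every face to which a node outside $H$ is attached is visible.

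A competitor $Q$ on $G$ agrees with $P$ on $H$ by Theorem 8. Suppose that it agrees on all nodes added before $u$. At $T=\mathrm{pa}(u)$, equation (1) gives $p(\bar f\bar g)=p(\bar f\tilde g)$ for $f\in\mathcal L(H)$ and any function $g$ of $x_u$. Visibility gives $\tilde g=\bar g$, so the tables of $u$ agree. □

A positive binary clique that is a full pseudo-independent model in the sense of [19] always meets the condition. With values coded as $\pm1$, its marginal is $\prod_ip_i(x_i)+\gamma\prod_ix_i$ with $\gamma\ne0$. Fixing all variables but two leaves a $2\times2$ table with determinant $\pm\gamma\prod p_i(x_i)\ne0$, where the product is over the fixed variables. The collective dependence that hides such a clique from a single-link search is thus what carries information through it to distant pairs.

## 5 When Are Pairs Not Enough?

Some genericity is necessary on every $k$-tree with a clique. A noisy parity on one clique, with all other variables uniform and independent, has the pairwise marginals of the uniform distribution. The next theorem shows that a condition on the graph is necessary too.

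**Theorem 10** *In each of the following cases, a generic model on a $k$-tree $G$ shares its pairwise marginals with infinitely many models on $G$.*

*(a) $2k\le n\le r^{k-1}$.*

*(b) $n>k\ge3$, and all nodes outside one face $T$ are attached to $T$.*

Proof:

In case (a), the pairwise marginals are described by
$$n(r-1)+\binom n2(r-1)^2\le\tfrac12n^2r(r-1)\le\tfrac12n(r-1)D<d$$
numbers. The Jacobian of the map from tables to pairwise marginals attains its maximal rank at a generic model. By the constant rank theorem, the fiber through that model has positive dimension.

In case (b), give $\mathcal F(T)$ the inner product $p(fg)$. The orthogonal complement of $\mathcal L(T)$ has dimension $r^k-1-k(r-1)\ge2$. Apply the same small rotation of this complement to all $a_u^i$. The tables remain positive and normalized, and by (1) no pairwise marginal changes. Since $a_u^1\notin\mathcal L(T)$, infinitely many models arise. □

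The graph of a Markov chain of order $k$ has $n-2$ internal nodes. By (a), the threshold in Theorem 8 is therefore $r^{\Theta(k)}$ as $k$ grows. By (b), internal nodes cannot be replaced by nodes in its hypothesis. They can be if triples are available. The last step of the proof below is the usual argument for three-way tables [3].

**Theorem 11** *Let $P$ be a generic model on a $k$-tree $G$ with at least $18k^3r^k$ nodes. If a model $Q$ on a $k$-tree $G'$ has the same marginals on all triples, then $G'=G$ and $Q=P$.*

Proof:

By Lemmas 1(b) and 6, the graphs have a common separation $(A,T,B)$ with $|A|,|B|\ge\lambda$. Let $L$ be the map for $B$, and $L'$ the map for $A$. Then $p(fg)=q(L'f\cdot Lg)$ for all $f,g\in\mathcal F(T)$.

Let $e$ be a function of one variable of $T$. The triples give $p(feg)=q(L'f\cdot e\cdot Lg)$. Hence $L(eg)=e\,Lg$. Products of such functions $e$ span $\mathcal F(T)$, and $L1=1$, so $L$ is the identity. Lemmas 6 and 7 apply. □

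## 6 Learning Without Multi-link Lookahead

### 6.1 An algorithm for exact marginals

A search through all candidate cliques examines on the order of $n^{k+1}$ sets. The following algorithm has an exponent independent of $k$. We count arithmetic operations, comparisons, and extractions of real roots of polynomials of bounded degree. In this section, "bounded" and $O(\cdot)$ allow dependence on $k$ and $r$. A bounded system of polynomial equations and inequalities with a unique solution can be solved in boundedly many operations [2].

**Algorithm 1**

Input: $k$ and the exact pairwise marginals.

1. *Split.* Start with the single *piece* $N$. While a piece has at least $3k\lambda$ nodes, find a separation $(A,T,B)$ of it, and replace it by $A\cup T$ and $B\cup T$. Call $T$ a *joint*.
2. *Prune.* Call a piece *plain* if it contains only one joint and has no link between nodes outside that joint. While a joint lies in more than $2D$ pieces, one of which is plain, set that piece aside.
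3. *Seed.* Select a bounded union of pieces that is a $k$-tree with at least $40k^3D^3$ internal nodes. Find its graph and model by exhaustive solution.
4. *Extend.* Recover the other pieces, including those set aside, one at a time across joints.

**Theorem 12** *If $G$ and $P$ satisfy the hypotheses of Theorem 8, Algorithm 1 can be implemented to return them in $O(n^3)$ operations.*

Proof:

The pieces are $k$-trees with generic marginals. They partition the cliques of $G$, so there are at most $n$ of them. They form a junction tree whose sepsets are the joints.

*Split.* Fix $3k\lambda$ nodes of the piece. Try all pairs of disjoint $\lambda$-subsets $Y_0,Z_0$ of these nodes with $\rho(Y_0,Z_0)=D$. Call $(u,w)$ *compatible* if $\rho(Y_0\cup\{u\},Z_0\cup\{w\})=D$. By taking a Schur complement, sets $Y\supseteq Y_0$ and $Z\supseteq Z_0$ have $\rho(Y,Z)=D$ exactly when all pairs in $Y\times Z$ are compatible.

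Start from $Y=Y_0$. Add $w$ to $Y$ whenever $(u,w)$ is incompatible for some $u\in Y$. Accept the trial if the final $Y$ misses $Z_0$. By Lemma 1(b), some trial has $Y_0$ and $Z_0$ on opposite sides of a separation. There $Y$ never leaves its side, so that trial is accepted.

In any accepted trial, let $Z$ be the rest of the piece. Enlarge $Y$ and $Z$ one node at a time for as long as the rank stays $D$. By Theorem 5 and maximality, the result is $(A\cup T,B\cup T)$ for a separation. Each split takes $O(n^2)$ operations.

*Prune.* Let $T$ be the only joint of the piece to be tested. Take one node outside $T$ from each of $2D$ other pieces containing $T$, and divide these nodes equally into $Y_0$ and $Z_0$. They lie in different branches at $T$, none of which meets the tested piece. For distinct $u,w$ in that piece outside $T$, compatibility then says precisely that their marginal is given by (1). By Lemmas 2 and 3, all these pairs are compatible exactly when the piece is plain.

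Pruning does not change the set of internal nodes. After it, each joint lies in at most $2D$ plain pieces.

*Seed.* Let $h=40k^3D^3$, and let $c=3k(k+1)\lambda$, which bounds the number of faces in a piece. Take $3Dch$ of the remaining pieces, or all of them if there are fewer, so that each meets the union of the earlier ones in a joint. For each of their joints, add a second piece containing it if none has been taken. Every internal node of $G$ in the original selection is then internal in the resulting $k$-tree.

If all pieces were taken, there are at least $h$ such nodes. Otherwise, note that after the first piece, a nonplain piece adds a new internal node and a plain piece adds no new joint. With fewer than $h$ nonplain pieces after the first, there would be at most $ch$ joints and at most $h+2Dch<3Dch$ pieces. So there are again at least $h$ internal nodes. By Theorem 8, exactly one $k$-tree and one model on the seed match its pairwise marginals. Finding them is a bounded problem.

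*Extend.* Let a piece meet the recovered $k$-tree in the joint $T$. Compute $p$, and the tuples $a_u$ for $D$ recovered nodes outside $T$, in $O(n)$ operations. By Lemma 2(c), equation (1) then determines $a_w$ for every new node $w$ of the piece. By Lemma 7, exactly one $k$-tree on the piece with face $T$, and one model on it, have these values and the given pairwise marginals. This is again a bounded problem.

The splits dominate the cost, which is $O(n^3)$. □

### 6.2 Estimation from a database

Suppose that each pair of variables is observed in $m$ independent cases, which need not record any other variable. Let $(\hat G,\hat P)$ be a $k$-tree and a model on it whose pairwise marginals are nearest, in Euclidean distance, to the observed frequencies. We make no claim about the cost of this minimization.

**Corollary 13** *If $G$ and $P$ satisfy the hypotheses of Theorem 8, then almost surely $\hat G=G$ for all large $m$ and $\hat P\to P$. The error in $\hat P$ is of order $m^{-1/2}$ in probability, with a constant depending on $P$.*

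Proof:

The pairwise marginals of $\hat P$ differ from those of $P$ by at most twice the sampling error. There are finitely many $k$-trees on $N$, and the models on each form a compact set. By Theorem 8, $(G,P)$ is almost surely the only limit point of $(\hat G,\hat P)$.

The Jacobian of the map from tables to pairwise marginals has rank $d$ at $P$. Otherwise the argument for Theorem 10(a) would contradict Theorem 8. The map therefore has a Lipschitz inverse on the image of a neighborhood of $P$, which gives the rate. □

## 7 Discussion

Pseudo-independence shows that the pairs inside a clique need not reveal anything about it. We have shown that, for a generic model on a $k$-tree with enough internal nodes, the pairs of the whole network single out that model among all distributions of treewidth at most $k$. The additional information is in the marginals of unlinked pairs. One consequence is that publishing all exact two-way tables of such a model discloses its whole joint distribution to anyone who knows that its treewidth is at most $k$.

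The results have three main limitations. First, they concern exact marginals or the large-sample limit. The reconstruction relies on correlations between distant variables, which may be very weak, and we have no bound on the sample size. Second, we do not treat unequal numbers of values, or chordal graphs that are not $k$-trees. Third, exactly pseudo-independent cliques are covered only when the graph is known and contains a generic region. It also remains to locate the threshold for the number of internal nodes between about $r^{k-1}$ and $40k^3r^{3k}$.
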